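\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{R}^{d\times d}_{\mathrm{sym}}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title[A short proof of the spectral gap test]{A short proof of the spectral gap test for the mixture model hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boedihardjo, Kileel and Tombs used the top two eigenvalues of the 4th moment operator to estimate how far apart the second moments of two halves of a probability measure can be. We give a direct one-page proof of their theorem. The upper bound is Jensen's inequality in a plane. For the lower bound, we split the measure by sorting two independent samples. The constants $4$ and $200$ of the original theorem improve to $2$ and $8$, and the constant $2$ is optimal. We also shorten the proof of their theorem on the outlier eigenvalue.
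\end{abstract}
\maketitle

\section{Introduction}

\subsection{The mixture model hypothesis}
Write $\mathcal{P}_p(\R^d)$ for the class of probability measures on $\R^d$ with a finite $p$th moment. Boedihardjo, Kileel and Tombs \cite{BKT} proposed the following nonparametric way to decide whether such a measure consists of two different populations.

\begin{definition}[{\cite[Definition 1.1]{BKT}}]
For $\mu\in\mathcal{P}_2(\R^d)$, put
\[
B_\mu:=\int_{\R^d}xx^T\,d\mu(x),\qquad
s(\mu):=\frac12\sup_{\mu=\frac12\mu_1+\frac12\mu_2}\fnorm{B_{\mu_1}-B_{\mu_2}}.
\]
Here $\mu_1,\mu_2$ range over probability measures, and $\fnorm{\cdot}$ is the Frobenius norm.
\end{definition}

The \emph{mixture model hypothesis} asserts that $s(\mu)/\fnorm{B_\mu}$ exceeds a given threshold. The definition offers no efficient way to evaluate this ratio, so one looks for a spectral estimate.

\subsection{The 4th moment operator}
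Equip the space $\Sym$ of real symmetric matrices with the inner product $\inner{A}{F}=\mathrm{Tr}(AF)$.

\begin{definition}[{\cite[Definition 1.10]{BKT}}]
The \emph{4th moment operator} of $\mu\in\mathcal{P}_4(\R^d)$ acts on $\Sym$ by
\[
T_\mu(A):=\int_{\R^d}\inner{A}{xx^T}\,xx^T\,d\mu(x).
\]
\end{definition}

This operator is self-adjoint, with quadratic form
\begin{equation}\label{form}
\inner{T_\mu(A)}{A}=\int_{\R^d}\inner{A}{xx^T}^2\,d\mu(x).
\end{equation}
We list its eigenvalues as $\lambda_1(T_\mu)\geq\lambda_2(T_\mu)\geq\ldots\geq0$. If $\mu$ is not the point mass $\delta_0$, then $B_\mu$ and $T_\mu$ are nonzero, and we set
\[
\gamma(\mu):=\frac{\lambda_2(T_\mu)}{\lambda_1(T_\mu)}+\left(1-\frac{\fnorm{B_\mu}^2}{\lambda_1(T_\mu)}\right).
\]

\subsection{Main results}
We say that $\mu\in\mathcal{P}_p(\R^d)$ satisfies \emph{$L^p$-$L^2$ equivalence} with constant $\beta\geq1$ if
\begin{equation}\label{lpl2}
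\left(\int_{\R^d}|\inner{x}{v}|^p\,d\mu(x)\right)^{1/p}\leq\beta\left(\int_{\R^d}\inner{x}{v}^2\,d\mu(x)\right)^{1/2}=\beta\inner{B_\mu v}{v}^{1/2}
\end{equation}
for every $v\in\R^d$. We prove both theorems of \cite{BKT}. The first identifies the size of the top eigenvalue.

\begin{theorem}[{\cite[Theorem 1.17]{BKT}}]\label{first}
Every $\mu\in\mathcal{P}_4(\R^d)$ satisfies $\sum_i\lambda_i(T_\mu)\leq d\,\lambda_1(T_\mu)$. Under $L^4$-$L^2$ equivalence with constant $\beta$, we also have
\[
\fnorm{B_\mu}^2\leq\lambda_1(T_\mu)\leq\Big(\sum_i\lambda_i(T_\mu)^2\Big)^{1/2}\leq\beta^4\fnorm{B_\mu}^2.
\]
\end{theorem}

The second is the spectral gap test itself, and is our main concern. It is \cite[Theorem 1.19]{BKT} with $200$ replaced by $8$ and $4$ replaced by $2$.

\begin{theorem}\label{second}
If $\mu\in\mathcal{P}_8(\R^d)\setminus\{\delta_0\}$ satisfies $L^8$-$L^2$ equivalence with constant $\beta$, then
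\begin{equation}\label{secondeq}
\frac{\gamma(\mu)^3}{8\beta^8}\leq\left(\frac{s(\mu)}{\fnorm{B_\mu}}\right)^2\leq2\gamma(\mu).
\end{equation}
The upper bound holds for every $\mu\in\mathcal{P}_4(\R^d)\setminus\{\delta_0\}$.
\end{theorem}

Both summands of $\gamma(\mu)$ are nonnegative. So along a sequence of measures with a common $\beta$, the ratio $s(\mu)/\fnorm{B_\mu}$ tends to $0$ exactly when both summands do. This is \cite[Corollary 1.23]{BKT}.

\begin{example}[Two atoms]\label{sharp}
Measures with two atoms show that the constant $2$ in \eqref{secondeq} is optimal. They also show that neither the exponent of $\gamma(\mu)$ nor that of $\beta$ in the lower bound can be decreased, even at the cost of an absolute constant.
\end{example}

\subsection{Relation to earlier work}
The only earlier proof of the spectral gap test known to us is the one in \cite{BKT}, which goes through eleven lemmas and two propositions. It first compares $s(\mu)$ with the norm of the centered operator $T_\mu-B_\mu\otimes B_\mu$, by cutting $\mu$ at a median of a quadratic form. It then compares that norm with the eigenvalues of $T_\mu$, using a norm inequality for positive block operators, and finishes with a case distinction. The argument below needs no centered operator, median, block inequality or cases. Its ingredients are classical:
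\begin{enumerate}[(1)]
\item (Restriction to a plane) We bound $s(\mu)$ by testing $T_\mu$ on a plane containing $B_{\mu_1}$ and $B_{\mu_2}$. This is the two-dimensional case of Ky Fan's principle \cite{Fan}, used as in the spectral relaxation of $k$-means by Zha, He, Ding, Gu and Simon \cite{Zha}.
\item (Sorting a pair) The larger and the smaller of two independent samples have laws that average to the original law, and their means differ by Gini's mean difference; see, e.g., \cite[Proposition 2.3]{Mohammed}. We use this in place of the median cut. The weights are then equal automatically, even in the presence of atoms, and there is no median to estimate.
\item (Fourth moment method) We bound a first moment from below using the second and fourth moments; see Berger \cite{Berger}. This step is retained from \cite[Lemma 3.5]{BKT}, and our use of Minkowski's inequality for the fourth moment is adapted from \cite[Lemmas 2.2 and 3.7]{BKT}.
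\end{enumerate}
The simplification comes from (1) and (2). Our decomposition is explicit, as is the one in \cite{BKT}, but its two components usually overlap. The median cut also yields a variational formula for $s(\mu)$ \cite[Remark 3.9]{BKT}, which we neither use nor reprove.

For Theorem \ref{first}, only the last inequality is treated differently from \cite{BKT}: we bound the $\ell^2$-sum of the eigenvalues in terms of itself, so that no auxiliary moment lemma is needed. None of our proofs invokes a result from the works just cited.

\subsection{Notation}
In the proofs, $X$ and $Y$ are independent random vectors with law $\mu$, and we abbreviate
\[
B=B_\mu,\quad b=\fnorm{B_\mu},\quad s=s(\mu),\quad\lambda_i=\lambda_i(T_\mu),\quad\Delta=\lambda_1+\lambda_2-b^2.
\]
Thus $\gamma(\mu)=\Delta/\lambda_1$. For a real random variable $W$, we write $\|W\|_{L^q}=(\E|W|^q)^{1/q}$. In Theorem \ref{second} we take $d\geq2$, so that $\lambda_2$ exists. The case $d=1$, with the convention $\lambda_2=0$, follows by placing $\mu$ on a coordinate axis of $\R^2$.

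\subsection{Organization of the paper}
Sections \ref{firstsection} and \ref{secondsection} contain the proofs of Theorems \ref{first} and \ref{second}. Example \ref{sharp} is verified in Section \ref{examplesection}, and Section \ref{futuresection} records a remaining question.

\section{Proof of the first main result}\label{firstsection}

\begin{proof}[Proof of Theorem \ref{first}]
We may assume $\mu\neq\delta_0$. By \eqref{form},
\[
\sum_i\lambda_i=\mathrm{Tr}(T_\mu)=\E\fnorm{XX^T}^2=\E\|X\|_2^4=\inner{T_\mu(I)}{I}\leq d\lambda_1.
\]
By Jensen's inequality and \eqref{form},
\begin{equation}\label{jensen}
b^4=\big(\E\inner{BX}{X}\big)^2\leq\E\inner{BX}{X}^2\leq\lambda_1b^2,
\end{equation}
so $b^2\leq\lambda_1$, with no equivalence assumption. Let $h=(\sum_i\lambda_i^2)^{1/2}$, and note that $\lambda_1\leq h$. Condition on $X$, apply \eqref{lpl2} to $Y$ with $p=4$ and $v=X$, and then use \eqref{jensen}:
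\begin{align*}
h^2=\mathrm{Tr}(T_\mu^2)&=\E\inner{XX^T}{YY^T}^2=\E\inner{X}{Y}^4\\
&\leq\beta^4\,\E\inner{BX}{X}^2\leq\beta^4\lambda_1b^2\leq\beta^4hb^2.
\end{align*}
Dividing by $h$ finishes the proof.
\end{proof}

\section{Proof of the second main result}\label{secondsection}

We compare $s$ directly with $\Delta$. From the previous section we need only the inequality $b^2\leq\lambda_1$ given by \eqref{jensen}.

\subsection{Upper bound for $s(\mu)$}

\begin{prop}\label{upper}
If $\mu\in\mathcal{P}_4(\R^d)$, then $s^2\leq\Delta$.
\end{prop}

\begin{proof}
Let $\mu=\frac12\mu_1+\frac12\mu_2$. Take a two-dimensional subspace of $\Sym$ containing $B_{\mu_1}$ and $B_{\mu_2}$. It has an orthonormal basis $F_1,F_2$ with $F_2$ orthogonal to a fixed leading eigenvector of $T_\mu$. For $i=1,2$, Jensen's inequality for $\mu_1$ and for $\mu_2$ gives
\[
\tfrac12\inner{F_i}{B_{\mu_1}}^2+\tfrac12\inner{F_i}{B_{\mu_2}}^2\leq\int_{\R^d}\inner{F_i}{xx^T}^2\,d\mu(x)=\inner{T_\mu(F_i)}{F_i}\leq\lambda_i.
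\]
Sum over $i$. Since $B=\frac12(B_{\mu_1}+B_{\mu_2})$, the parallelogram law yields
\[
b^2+\tfrac14\fnorm{B_{\mu_1}-B_{\mu_2}}^2=\tfrac12\fnorm{B_{\mu_1}}^2+\tfrac12\fnorm{B_{\mu_2}}^2\leq\lambda_1+\lambda_2.\qedhere
\]
\end{proof}

\subsection{Lower bound for $s(\mu)$}

\begin{prop}\label{lower}
Under $L^8$-$L^2$ equivalence with constant $\beta$, we have $\Delta^3\leq8\beta^8b^4s^2$.
\end{prop}

\begin{proof}
Let $A_1,A_2$ be orthonormal eigenvectors of $T_\mu$ for $\lambda_1,\lambda_2$, and put $Z_i=\inner{A_i}{XX^T-YY^T}$. Then $Z_i$ is the difference of two independent variables, each with mean $\inner{A_i}{B}$ and second moment $\lambda_i$. By Bessel's inequality,
\[
\tfrac12\big(\E Z_1^2+\E Z_2^2\big)=\lambda_1+\lambda_2-\inner{A_1}{B}^2-\inner{A_2}{B}^2\geq\Delta.
\]
So one of the pairs $(A_i,Z_i)$, which we call $(A,Z)$, satisfies $\E Z^2\geq\Delta$.

Now sort the two samples: let $(U,V)=(X,Y)$ if $Z\geq0$, and $(U,V)=(Y,X)$ otherwise. For every Borel set $S$ we have $1_S(U)+1_S(V)=1_S(X)+1_S(Y)$, so the laws $\mu_1,\mu_2$ of $U,V$ satisfy $\mu_1+\mu_2=2\mu$. Hence
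\[
\E|Z|=\E\inner{A}{UU^T-VV^T}=\inner{A}{B_{\mu_1}-B_{\mu_2}}\leq2s.
\]

Next, write $A=\sum_ja_jv_jv_j^T$, where $(v_j)$ is an orthonormal basis of $\R^d$ and $\sum_ja_j^2=1$. By Minkowski's inequality, the bound $|u-v|^4\leq u^4+v^4$ for $u,v\geq0$, and \eqref{lpl2},
\begin{equation}\label{fourth}
\begin{aligned}
\|Z\|_{L^4}&\leq\sum_j|a_j|\,\big\|\inner{X}{v_j}^2-\inner{Y}{v_j}^2\big\|_{L^4}
\leq\sum_j|a_j|\big(2\,\E\inner{X}{v_j}^8\big)^{1/4}\\
&\leq2^{1/4}\beta^2\sum_j|a_j|\inner{Bv_j}{v_j}\leq2^{1/4}\beta^2b.
\end{aligned}
\end{equation}
The last step is Cauchy--Schwarz, since the numbers $\inner{Bv_j}{v_j}$ are the diagonal entries of $B$ in the basis $(v_j)$. Finally, H\"older's inequality applied to $Z^2=|Z|^{2/3}|Z|^{4/3}$ gives
\[
\Delta^3\leq(\E Z^2)^3\leq(\E|Z|)^2\,\E Z^4\leq4s^2\cdot2\beta^8b^4.\qedhere
\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{second}]
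Positive semidefinite matrices have nonnegative inner product. So every decomposition $\mu=\frac12\mu_1+\frac12\mu_2$ has $\fnorm{B_{\mu_1}-B_{\mu_2}}\leq\fnorm{B_{\mu_1}+B_{\mu_2}}=2b$, and thus $s\leq b$, as noted in \cite[Remark 1.2]{BKT}. We also have $b^2\leq\lambda_1\leq\lambda_1+\lambda_2=b^2+\Delta$. Together with Propositions \ref{upper} and \ref{lower}, these facts give
\[
\frac{s^2}{2b^2}\leq\frac{s^2}{b^2+s^2}\leq\frac{\Delta}{b^2+\Delta}\leq\frac{\Delta}{\lambda_1}\leq\frac{\Delta}{b^2}\leq\left(\frac{8\beta^8s^2}{b^2}\right)^{1/3}.
\]
Since $\Delta/\lambda_1=\gamma(\mu)$, this is \eqref{secondeq}. Only the last inequality in the chain needs more than a finite 4th moment.
\end{proof}

\begin{remark}\label{otherp}
The proof also works under $L^{2q}$-$L^2$ equivalence for any $q>2$. With $q$ in place of $4$, the computation \eqref{fourth} gives $\E|Z|^q\leq2\beta^{2q}b^q$, and H\"older's inequality gives $(\E Z^2)^{q-1}\leq(\E|Z|)^{q-2}\,\E|Z|^q$. Therefore
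\[
\big(\gamma(\mu)/2\big)^{q-1}\leq\beta^{2q}(s/b)^{q-2}.
\]
\end{remark}

\section{Proof of the example}\label{examplesection}

\begin{proof}[Proof of Example \ref{sharp}]
Fix a unit vector $e$ and numbers $a\geq0$, $t>0$ and $0<\epsilon\leq\frac12$. Let $W$ equal $a+t$ with probability $\epsilon$ and $a$ otherwise, and let $\mu$ be the law of $\sqrt{W}e$. Then $b=\E W=a+\epsilon t$, the operator $T_\mu$ has rank one with $\lambda_1=\E W^2$, and the best $L^8$-$L^2$ constant is given by $\beta^8=\E W^4/b^4$. The masses that $\mu_1$ and $\mu_2$ assign to the atom $\sqrt{a+t}\,e$ can be any two nonnegative numbers with sum $2\epsilon$. It follows that
\[
s=\epsilon t,\qquad\gamma(\mu)=\frac{\epsilon(1-\epsilon)t^2}{b^2+\epsilon(1-\epsilon)t^2}.
\]
For $a=0$ and $\epsilon=\frac12$, we get $(s/b)^2=1=2\gamma(\mu)$, so the upper bound is attained.

Now take $a=1$ and let $t\to\infty$. If $\epsilon=t^{-4}$, then $\beta^8\to2$, $\gamma(\mu)\sim t^{-2}$ and $(s/b)^2\sim t^{-6}$, so the exponent $3$ cannot be decreased. If $\epsilon=t^{-2}$, then $\beta^8\sim t^2$, $\gamma(\mu)\to\frac12$ and $(s/b)^2\sim t^{-2}$, so the exponent $8$ cannot be decreased.
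\end{proof}

In the last family, $\E W^2/b^2\to2$, so the $L^4$-$L^2$ constant stays bounded while $s/b\to0$ and $\gamma(\mu)\to\frac12$. Thus $L^4$-$L^2$ equivalence is not enough for the test, whereas $L^p$-$L^2$ equivalence suffices for every $p>4$ by Remark \ref{otherp}.

\section{Future directions}\label{futuresection}

The choice $a=1$, $\epsilon=t^{-3}$ in Section \ref{examplesection} gives $\beta^8\sim t$, $\gamma(\mu)\sim t^{-1}$ and $(s/b)^2\sim t^{-4}$. Combined with Theorem \ref{second}, this places the answer to the following question between $1$ and $8$.

\begin{problem}
What is the least absolute constant $C$ such that $\gamma(\mu)^3\leq C\beta^8s(\mu)^2/\fnorm{B_\mu}^2$ under the hypotheses of Theorem \ref{second}?
\end{problem}

\end{document}
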